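# A criterion for the Donsker property of linear processes, with application to cyclical long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the empirical process of a causal linear process with i.i.d. innovations, with no moment condition and no assumption on the signs or the summability of the coefficients. Three explicit conditions are shown to be necessary for uniform convergence at the rate $\sqrt n$. Under a smoothing hypothesis they are also sufficient, and the limit points are then Gaussian exactly when those of a truncated sample mean are. For power-law or cyclical coefficients the smoothing hypothesis holds for every nondegenerate innovation law, discrete laws included. In particular, for a Gegenbauer filter with memory exponent $\alpha\in(0,1)$ and no pole at the origin, Donsker's theorem holds if and only if $\alpha>1/2$ and the innovations have a finite moment of order $4/(1+\alpha)$.

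## 1. Introduction

Doukhan and Surgailis (1998) extended Donsker's theorem on the empirical process to linear processes with short memory. For smooth innovations with finite variance, Wu (2004) showed that summable coefficients are enough. When the coefficients are regularly varying and not summable, the normalisation changes and the limit is degenerate (Ho and Hsing, 1996; Giraitis and Surgailis, 1999). Heavy tails lead to stable limits, see Koul and Surgailis (2001) and Surgailis (2002) for the empirical process, and Surgailis (2004), Liu et al. (2023) and Xiong et al. (2025) for a single functional.

Cyclical long memory shows that the size of the coefficients does not determine the behaviour of the empirical process. Ould Haye and Philippe (2003, 2010) studied spectral densities with poles away from the origin. The sample mean may then converge at the usual rate while the squared process has long memory. Assuming four moments and a five times differentiable innovation distribution, they proved that a quadratic term governs both the empirical process and the kernel density estimator.

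The mean and the square are thus two distinct obstructions to Donsker's theorem, and one may ask whether there are others. In the Gaussian case, higher order terms are controlled through Mehler's formula (Breuer and Major, 1983; Csörgő and Mielniczuk, 1996), which is not available for other innovations. We show that, under a smoothing hypothesis, there is exactly one more obstruction, caused by a single large innovation. We know of no earlier necessary and sufficient condition for the empirical process of a general linear process.

Let
$$X_t=\sum_{k\ge0}b_k\xi_{t-k},\qquad t\in\mathbb Z,\tag{1}$$
where

- the $\xi_j$ are independent copies of a nondegenerate real variable $\xi$;
- the real numbers $b_k$ are not all zero, $b_k=0$ for $k<0$, and the series converges almost surely.

Let $F$ be the distribution function of $X_0$, let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$, and put $\mathbb G_n=\sqrt n(F_n-F)$. Convergence in distribution, written $\Rightarrow$, refers to the uniform norm $\|\cdot\|$ on the whole line (van der Vaart and Wellner, 1996). Sums over $s$ and $t$ run from $1$ to $n$.

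Put $\tau(x)=\max(-1,\min(x,1))$ and
$$N(z)=\sum_k\tau(b_kz)^2,\qquad \sigma_k^2=\mathbb E\,\tau(b_k\xi)^2 .$$
By symmetrisation and the three-series theorem, $\mathbb EN(\xi)=\sum\sigma_k^2<\infty$ and $\sum b_k^2<\infty$. We can therefore define
$$\tilde X_t=\sum_k\bigl(\tau(b_k\xi_{t-k})-\mathbb E\tau(b_k\xi)\bigr),\qquad \rho(h)=\mathbb E\tilde X_0\tilde X_h,\qquad T_n=\frac1{\sqrt n}\sum_t\tilde X_t .$$
The three conditions are:

- **[A]** $\mathbb EN(\xi)^2<\infty$;
- **[B]** $\sum_h\rho(h)^2<\infty$;
- **[C]** $T_n=O_P(1)$.

Let $\phi$ and $\Phi$ be the characteristic functions of $\xi$ and $X_0$, and let $\Phi_m(u)=\prod_{k<m}\phi(b_ku)$. The smoothing hypothesis is:

- **[S]** There is $\theta_0>1/2$ such that, for every $p>0$,
$$\limsup_{m\to\infty}\ \sup_{|u|\le m^{\theta_0}}|u|^p|\Phi_m(u)|<\infty .$$

It implies that $\Phi$ decreases faster than any power, so $F$ has a smooth density $f$. It clearly holds if infinitely many $b_k$ are nonzero and $|\phi(u)|\le C(1+|u|)^{-\delta}$ for some $\delta>0$, which is the usual assumption in this literature. For cyclical coefficients it holds whatever the law of $\xi$ (Section 5).

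**Definition 1.1.** The process (1) has the *Donsker property* if $(\mathbb G_n)$ is relatively compact in distribution and all its limit points are Gaussian.

Subsequences are needed in this generality because the variance of $T_n$ may oscillate. Gaussian laws may be degenerate or noncentred.

**Theorem 1.1.**

1. *For every process (1), $\|\mathbb G_n\|=O_P(1)$ implies [A], [B] and [C].*
2. *Under [S], conditions [A], [B] and [C] imply that $(\mathbb G_n)$ is relatively compact. They are therefore equivalent to $\|\mathbb G_n\|=O_P(1)$.*
3. *Under [S], the Donsker property holds if and only if [A], [B] and [C] hold and all limit points of $(T_n)$ are Gaussian.*

Since $T_n$ is a sum of independent variables, the conditions on it can be checked by classical criteria.

Section 2 contains a substitute for Mehler's formula. In Section 3 we obtain uniform expansions of the empirical process, both when [B] holds and when it fails. Theorem 1.1 is proved in Section 4, where we also show that the exponent $1/2$ in [S] cannot be lowered. Section 5 gives a spectral form of the criterion and treats cyclical long memory.

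## 2. Second order expansion of smooth functionals

Giraitis et al. (1996) and Ould Haye and Philippe (2010) expand the joint characteristic function of $(X_0,X_h)$ using power bounds on the coefficients. The next lemma needs no such bounds and preserves the cancellations in the covariance.

**Lemma 2.1.** *Let $(a_k)$, $(c_k)$ be finite complex sequences with $|a_k|\le1$. Write $\prod_k(a_k+zc_k)=\sum_qP_qz^q$ and*
$$\Sigma=\sum c_k,\qquad \eta=\sum|c_k||1-a_k|+\Bigl(\sum|c_k|^2\Bigr)^{1/2},\qquad\Delta=|\Sigma|+\eta .$$
*Then $|P_q|\le5\Delta^q$ and $|2P_2-P_0\Sigma^2|\le4\eta\Delta$. If moreover $|a_k|+|c_k|\le1$ for all $k$, then $\sum_{q\ge m}|P_q|\le C_m\Delta^m$.*

**Proof.** We have $|a_k+zc_k|^2\le\exp(2\operatorname{Re}(z\bar a_kc_k)+|zc_k|^2)$ and $|\sum\bar a_kc_k|\le\Delta$. The product is therefore at most $e^{3/2}$ in modulus on $|z|=1/\Delta$, and Cauchy's inequality gives the first bound. The last bound follows from it if $\Delta\le1/2$, and from $\sum|P_q|\le1$ otherwise.

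Let $A_k=\prod_{j\ne k}a_j$ and $A_{kl}=\prod_{j\ne k,l}a_j$. Then $2P_2=\sum_{k\ne l}c_kc_lA_{kl}$ and
$$A_{kl}=P_0+(1-a_k)A_k+(1-a_l)A_l+(1-a_k)(1-a_l)A_{kl}.$$
Summing each term separately gives $|2P_2-P_0\Sigma^2|\le\eta^2+2\eta\Delta+\eta^2$. $\square$

We use Hoeffding's decomposition conditionally on the large innovations. Fix $K_0>0$ such that $P(|\xi|\le K_0)\ge1/2$ and $\xi$ is nondegenerate given $|\xi|\le K_0$. For $K_0\le K\le\infty$, let $\mathcal G$ be the $\sigma$-field generated by the variables $\xi_j\mathbf 1\{|\xi_j|>K\}$, and let $\mathbb E_{\mathcal G}$ denote conditional expectation. For a function $\psi$ of one innovation, put
$$[\psi]=\mathbf 1\{|\xi|\le K\}\bigl(\psi-\mathbb E(\psi\mid|\xi|\le K)\bigr).$$

The innovations are independent given $\mathcal G$. Let $\Pi_q$ be the projection on the conditional Hoeffding components that involve exactly $q$ innovations. Thus, if $e^{iub_k\xi}=\mu_k+\delta_k$ with $\delta_k=[e^{iub_k\xi}]$, then $\Pi_qe^{iuX_t}$ is the coefficient of $z^q$ in $\prod_k(\mu_k+z\delta_k)(\xi_{t-k})$. Components of different orders are orthogonal given $\mathcal G$. The case $K=\infty$ is the ordinary decomposition.

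Let $\tau_k=[\tau(b_k\xi)]$ and
$$\rho_K(h)=\sum_k\mathbb E\tau_k\tau_{k+h},\qquad V_n^K=\sum_{s,t}\rho_K(s-t)^2,\qquad Q_n^K=\sum_t\sum_{k<l}\tau_k(\xi_{t-k})\tau_l(\xi_{t-l}).$$
The function $\Theta(\lambda)=\sum_k\tau_ke^{ik\lambda}$ takes values in $L^2(P)$, and the $\rho_K(h)$ are the Fourier coefficients of $\|\Theta(\lambda)\|_2^2$. Hence
$$\rho_K\in\ell^2\iff\Theta\in L^4\bigl([-\pi,\pi];L^2(P)\bigr).\tag2$$

To measure the error terms, put $y_k=\mathbf 1\{|\xi|\le K\}(|\tau(b_k\xi)|+\sigma_k)$ and
$$e_K(h)=\sum_k\mathbb E\,y_ky_{k+h}(y_k+y_{k+h})+\Bigl(\sum_k\sigma_k^2\sigma_{k+h}^2\Bigr)^{1/2},\qquad\gamma_K=1+\sum_he_K(h)^2 .$$
The inequalities of Minkowski and Young give $\|e_K\|_{\ell^2}\le2\mathbb E(\sum y_k^2)^{3/2}+\mathbb EN(\xi)$. Thus $\gamma_K<\infty$ for finite $K$, and $\gamma_K\le\gamma_\infty<\infty$ under [A]. Also, uniformly in $K$,
$$|\rho_K(h)|+e_K(h)\le C\bar\rho(h),\qquad\text{where }\ \bar\rho(h)=\sum_k\sigma_k\sigma_{k+h}\to0\ \text{ as }|h|\to\infty.$$

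The symbol $\lesssim$ denotes an inequality up to a factor $C(1+|u|)^C$, where $C$ does not depend on $u$, $n$, $K$ or the indices.

**Proposition 2.1.** *Let $K_0\le K\le\infty$, and assume [A] if $K=\infty$. Put $R_n(u)=\sum_t\Pi_{\ge2}e^{iuX_t}$.*

1. *$\|R_n(u)\|_2^2\lesssim V_n^K+\gamma_Kn$, and $|\mathbb E(Q_n^K)^2-V_n^K/2|\le Cn$.*
2. *For every $\epsilon>0$, $\|R_n(u)+u^2\Phi(u)Q_n^K\|_2^2\lesssim\epsilon V_n^K+C_\epsilon\gamma_Kn$.*
3. *If $\rho_K\in\ell^2$, there are stationary sequences $J_t^M(u)$ in the range of $\Pi_{\ge2}$, bounded by $4^M$, which given $\mathcal G$ depend only on $\xi_{t-M+1},\dots,\xi_t$, such that*
$$\sup_nn^{-1/2}\Bigl\|R_n(u)-\sum_tJ_t^M(u)\Bigr\|_2\to0\qquad(M\to\infty).$$
*This supremum is bounded by a polynomial in $|u|$, uniformly in $M$.*

**Proof.** We apply Lemma 2.1 to finite sections of (1) and pass to the limit in $L^2$. The inner product of $\Pi_qe^{iuX_0}$ and $\Pi_qe^{iuX_h}$ equals $P_q$ for
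$$a_k=\mathbb E\mu_k\bar\mu_{k+h},\qquad c_k=\mathbb E\delta_k\bar\delta_{k+h}.$$
Since $\|\mu_k\|_2^2+\|\delta_k\|_2^2=1$, we have $|a_k|+|c_k|\le1$. From $|e^{iux}-1-iu\tau(x)|\lesssim\tau(x)^2$ we get
$$|\tau_k|\le2y_k,\qquad|\delta_k-iu\tau_k|\lesssim y_k^2,\qquad|1-a_k|\lesssim\sigma_k+\sigma_{k+h}.\tag3$$
It follows that $|\Sigma-u^2\rho_K(h)|+\eta\lesssim e_K(h)$. Therefore
$$\bigl|\mathbb E\,\Pi_{\ge m}e^{iuX_0}\,\overline{\Pi_{\ge m}e^{iuX_h}}\bigr|\lesssim(|\rho_K(h)|+e_K(h))^m,\qquad m=1,2,3.\tag4$$
The summands $q_t$ of $Q_n^K$ satisfy $2\mathbb Eq_0q_h=\rho_K(h)^2-\sum_k(\mathbb E\tau_k\tau_{k+h})^2$. This and (4) prove 1.

Since $|a_k-\phi(ub_k)\overline{\phi(ub_{k+h})}|\lesssim\sigma_k\sigma_{k+h}$, we have $|P_0-|\Phi(u)|^2|\lesssim\bar\rho(h)$. The mixed moment $\mathbb E(q_h\Pi_2e^{iuX_0})$ is the coefficient $P_2$ for $a_k=\phi(ub_k)$ and $c_k=\mathbb E\delta_k\tau_{k+h}$. The second bound of the lemma thus gives
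$$\mathbb E\,\Pi_2e^{iuX_0}\overline{\Pi_2e^{iuX_h}}\approx\tfrac12u^4|\Phi(u)|^2\rho_K(h)^2,\qquad\mathbb E(q_h\Pi_2e^{iuX_0})\approx-\tfrac12u^2\Phi(u)\rho_K(h)^2,$$
with errors $\lesssim\bar\rho\rho_K^2+e_K|\rho_K|+e_K^2$, all evaluated at $h$. The leading terms cancel in the covariance of $\Pi_2e^{iuX_t}+u^2\Phi(u)q_t$. By (4), the components of order at least three obey the same error bound. Only finitely many lags have $\bar\rho(h)>\epsilon$, and $e_K|\rho_K|\le\epsilon\rho_K^2+e_K^2/\epsilon$. This proves 2.

For 3, let $w_k=(1-|k|/M)_+$ and
$$J_t^M(u)=\Pi_{\ge2}\prod_k(\mu_k+w_k\delta_k)(\xi_{t-k}).$$
The difference $\Pi_{\ge2}e^{iuX_t}-J_t^M(u)$ tends to zero in $L^2$, so each of its covariances tends to zero. Each covariance is a combination of four inner products. These satisfy (4) with $m=2$ and with $\rho_K(h)$ replaced by
$$\sum_kw'_kw''_{k+h}\mathbb E\tau_k\tau_{k+h},\qquad w',w''\in\{w,1\}.$$
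By (2), the Fejér means of $\Theta$ converge to $\Theta$ in $L^4$. These four sequences therefore converge to $\rho_K$ in $\ell^2$. Hence the covariances have uniformly small tails in $\ell^1$, and their $\ell^1$ norm tends to zero and is polynomially bounded in $|u|$. $\square$

For $K=\infty$ we have $\rho_K=\rho$. We write $Q_n=Q_n^\infty$, $d_n^2=n+V_n^\infty$ and
$$Z_n(u)=\sum_t\bigl(e^{iuX_t}-\Phi(u)-iu\Phi(u)\tilde X_t\bigr).$$

**Proposition 2.2.** *Assume [A].*

1. *$\|Z_n(u)\|_2\lesssim d_n$. The same constant serves for every process obtained by setting some of the $b_k$ to zero.*
2. *If [B] fails, then $\|Z_n(u)+u^2\Phi(u)Q_n\|_2=o(d_n)$.*
3. *If [B] holds, there are centred stationary functions $\zeta_t^M(u)$ of $\xi_{t-M+1},\dots,\xi_t$, bounded by $C_M(1+|u|)$, which approximate $Z_n(u)$ in the sense of Proposition 2.1(3).*

**Proof.** We have $Z_n(u)-R_n(u)=\sum_t\sum_k\chi_k(\xi_{t-k})$, where
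$$\chi_k=\bigl(\delta_k-iu\phi(ub_k)\tau_k\bigr)\prod_{l\ne k}\phi(ub_l).$$
The $\chi_k$ are centred, and $|\chi_k|\lesssim y_k^2$ by (3). Hence
$$\Bigl\|\sum_t\sum_{k\ge M}\chi_k(\xi_{t-k})\Bigr\|_2^2\lesssim n\,\mathbb E\Bigl(\sum_{k\ge M}y_k^2\Bigr)^2 .$$
By [A], the expectation is finite and tends to zero with $M$. Now apply Proposition 2.1 with $\zeta_t^M=J_t^M+\sum_{k<M}\chi_k(\xi_{t-k})$, noting that $n=o(d_n^2)$ when [B] fails. Deleting coefficients can only decrease $y_k$ and $e_\infty$. $\square$

**Remark 1.** Let $G(x)=\int e^{iux}\hat G(u)\,du$ with $\hat G$ rapidly decreasing. By Minkowski's inequality and dominated convergence, both propositions extend from $e^{iuX_t}$ to $G(X_t)$. The factors $iu\Phi(u)$ and $-u^2\Phi(u)$ become $\mathbb EG'(X_0)$ and $\mathbb EG''(X_0)$.

## 3. Asymptotic distribution of the empirical process

In this section $K=\infty$. We put
$$D_n(x)=n(F_n(x)-F(x))+f(x)\sum_t\tilde X_t,$$
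and write $C_0$ for the space of continuous functions that vanish at infinity.

**Theorem 3.1.** *Assume [S] and [A].*

1. *If [B] holds, then $\mathbb G_n+fT_n\Rightarrow W$, a centred Gaussian process with paths in $C_0$.*
2. *If [B] fails, then $\|D_n-f'Q_n\|=o_P(d_n)$ and $\mathbb EQ_n^2\sim d_n^2/2$.*

**Proof.** Fix $\theta$ with $1/2<\theta<\min(\theta_0,1)$. Let $\kappa$ be a smooth probability density supported in $[-1,1]$. Put $\kappa_\ell=\ell^{-1}\kappa(\cdot/\ell)$, and let $H_\ell$ be the distribution function of $\kappa_\ell$. For $\ell<L$, the function $G=H_\ell-H_L$ is smooth with compact support, and
$$D_n*(\kappa_\ell-\kappa_L)(x)=\int e^{iux}\hat G(u)Z_n(-u)\,du.\tag5$$
Large and small scales are controlled by two lemmas, proved below.

**Lemma 3.1.** *$\sup_nd_n^{-1}\,\mathbb E\|D_n*\kappa_L\|\to0$ as $L\to\infty$.*

**Lemma 3.2.** *There are $\gamma,\ell_0>0$ such that $\mathbb E\|D_n*(\kappa_{\ell/2}-\kappa_\ell)\|\le Cd_n\ell^\gamma$ whenever $n^{-\theta}\le\ell\le\ell_0$.*

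Let $\ell_n$ be the power of two in $[n^{-\theta},2n^{-\theta})$, and put $\bar D_n=D_n*\kappa_{\ell_n}$. Sum the bound of Lemma 3.2 over dyadic scales and add Lemma 3.1. This shows that
$$\limsup_nd_n^{-1}\,\mathbb E\|\bar D_n-D_n*(\kappa_\ell-\kappa_L)\|$$
is arbitrarily small when $\ell$ is a small power of two and $L$ is large.

Suppose that [B] holds, so that $d_n\asymp\sqrt n$. By (5) and Proposition 2.2(3), for each $\epsilon>0$ there are $\ell$, $L$ and $M$ such that
$$\limsup_n\mathbb E\|n^{-1/2}\bar D_n-W_n^\epsilon\|\le\epsilon,\qquad W_n^\epsilon(x)=\frac1{\sqrt n}\sum_t\int e^{iux}\hat G(u)\zeta_t^M(-u)\,du.\tag6$$
The summands are stationary, centred, $M$-dependent and bounded in the Sobolev space $H^1(\mathbb R)$, which embeds continuously in $C_0$. By the central limit theorem in Hilbert space, $W_n^\epsilon$ has a centred Gaussian limit. The laws of $n^{-1/2}\bar D_n$ on $C_0$ therefore form a Cauchy sequence in the bounded Lipschitz metric, and their limit is centred Gaussian.

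Suppose that [B] fails. The function $f'*(\kappa_\ell-\kappa_L)$ tends uniformly to $f'$ as $\ell\to0$ and $L\to\infty$. Hence (5) and Proposition 2.2(2) give $\|\bar D_n-f'Q_n\|=o_P(d_n)$. The variance of $Q_n$ is given by Proposition 2.1(1).

In both cases $\bar D_n/d_n$ is tight in $C_0$. Since $H_\ell(y-\ell)\le\mathbf 1\{y\ge0\}\le H_\ell(y+\ell)$, and $F$ and $f$ are Lipschitz,
$$\|D_n-\bar D_n\|\le\sup_{|x-y|\le\ell_n}|\bar D_n(x)-\bar D_n(y)|+C\ell_n\Bigl(n+\Bigl|\sum_t\tilde X_t\Bigr|\Bigr).$$
The right-hand side is $o_P(d_n)$ because $\theta>1/2$. $\square$

**Proof of Lemma 3.1.** We use the dimension-free Pisier inequality of Ivanisvili, van Handel and Volberg (2020), in the following form. Let $S$ be a centred integrable function of $(\xi_j)$ with values in $C_0$. Let $\nabla_jS=S-S^{(j)}$, where $S^{(j)}$ is computed with $\xi_j$ replaced by an independent copy $\xi'_j$. Then
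$$\mathbb E\|S\|\le\frac\pi2\sup\,\mathbb E\Bigl\|\sum_{j\in I}\varepsilon_j\nabla_jS\Bigr\|.\tag7$$
The supremum is over finite sets $I$ and i.i.d. centred variables $\varepsilon_j$ of variance one, independent of $(\xi,\xi')$.

We recall their argument in this setting. Let $\omega_j$, $j\in I$, be independent Bernoulli($p$) variables. Let the superscript $\omega$ indicate that $\xi_j$ and $\xi'_j$ are exchanged whenever $\omega_j=1$. Then
$$\frac d{dp}\mathbb E_\omega S^\omega=\mathbb E_\omega\sum_{j\in I}\frac{\omega_j-p}{2p(1-p)}(\nabla_jS)^\omega .$$
The exchange preserves the law of $(\xi,\xi')$, and $\int_0^1dp/(2\sqrt{p(1-p)})=\pi/2$. So the right-hand side of (7) bounds $\mathbb E\|S-\mathbb E(S\mid\xi_j,\,j\notin I)\|$. Letting $I\uparrow\mathbb Z$ proves (7).

We also need the following bound for deterministic $A_j\in C_0$ of total variation $\operatorname{TV}(A_j)$:
$$\mathbb E\Bigl\|\sum\varepsilon_jA_j\Bigr\|\le2\Bigl(\sum\operatorname{TV}(A_j)^2\Bigr)^{1/2}.\tag8$$
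Indeed, $A_j$ is a mixture of the functions $\pm\operatorname{TV}(A_j)\mathbf 1_{[x_j,\infty)}$. For such functions, (8) is Doob's inequality once the $x_j$ have been ordered. The general case follows from Jensen's inequality.

Take $S=D_n*\kappa_L$ with $L\ge1$. Let $\mathbb E_j$ denote integration with respect to $\xi_j$ alone, and put $\Delta_{tj}=\tau(b_{t-j}\xi_j)-\tau(b_{t-j}\xi'_j)$. Then $\nabla_jS=A_j-B_j$, where
$$A_j(x)=\sum_t\bigl(H_L(x-X_t)-H_L(x-X_t^{(j)})+\Delta_{tj}\,\mathbb E_j\kappa_L(x-X_t)\bigr),$$
$$B_j(x)=\sum_t\Delta_{tj}\bigl(\mathbb E_j\kappa_L(x-X_t)-\mathbb E\kappa_L(x-X_t)\bigr).$$

Distinguishing $|w|\le1$ from $|w|>1$, we find
$$\operatorname{TV}\bigl(H_L(\cdot-w)-H_L+\tau(w)\kappa_L\bigr)\le C\tau(w)^2\min\Bigl(1,\frac{1+|w|}L\Bigr),$$
$$\operatorname{TV}\bigl(\kappa_L(\cdot-w)-\kappa_L\bigr)\le C|\tau(w)|/L.$$
Apply these bounds to the $t$-th term of $A_j$, after translating by $X_t-b_{t-j}\xi_j$. Since $\sum_j(\sum_ty_{t-j}^2)^2\le n(\sum_ky_k^2)^2$, we obtain
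$$\sum_j\mathbb E\operatorname{TV}(A_j)^2\le Cn\,\mathbb E\Bigl[\min\Bigl(1,\frac{1+|\xi|}L\Bigr)^2\Bigl(\sum_ky_k^2\Bigr)^2\Bigr].$$
By [A], the expectation on the right tends to zero as $L\to\infty$. With (8), this deals with the $A_j$.

For the $B_j$, put $\beta_j(u)=\sum_t\Delta_{tj}(\mathbb E_je^{iuX_t}-\Phi(u))$. For fixed $j$, the $\Delta_{tj}$ are independent of the $\mathbb E_je^{iuX_t}$. Moreover,
$$\bigl|\operatorname{Cov}(\mathbb E_je^{iuX_s},\mathbb E_je^{iuX_t})-\operatorname{Cov}(e^{iuX_s},e^{iuX_t})\bigr|\lesssim\sigma_{s-j}\sigma_{t-j}.$$
We sum over $j$ first, using $\sum_j\mathbb E\Delta_{sj}\Delta_{tj}=2\rho(s-t)$, and then apply (4) with $m=1$:
$$\sum_j\mathbb E|\beta_j(u)|^2\lesssim\sum_{s,t}|\rho(s-t)|\bigl(|\rho(s-t)|+e_\infty(s-t)\bigr)+\sum_{s,t,j}\sigma_{s-j}^2\sigma_{t-j}^2\lesssim d_n^2 .$$
Consequently
$$\mathbb E\Bigl\|\sum_{j\in I}\varepsilon_jB_j\Bigr\|\le Cd_n\int|\hat\kappa(Lu)|(1+|u|)^C\,du\le Cd_n/L.$$
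The lemma follows from (7). $\square$

**Proof of Lemma 3.2.** We separate a martingale part from a smooth part, as in Wu and Mielniczuk (2002). Here the number of innovations integrated out depends on the scale, which allows $\xi$ to be discrete.

Write $H_{\ell/2}-H_\ell=\psi(\cdot/\ell)$, where $\psi$ is smooth and supported in $[-1,1]$. Put $\psi_t=\psi((x-X_t)/\ell)$ and $\mathcal F_t=\sigma(\xi_j,\,j\le t)$. Let $m\le n$ be the largest power of two not exceeding $\ell^{-1/\theta}$. Esseen's concentration inequality (Petrov, 1975, Chapter III) and [S] give, for all $k\ge1$,
$$P(|x-X_t|\le\ell\mid\mathcal F_{t-k})\le C(\ell+k^{-\theta}).\tag9$$

*The martingale part.* For $k=1,2,4,\dots,m$, let
$$S_k(x)=\sum_t\Delta_t,\qquad\Delta_t=\mathbb E(\psi_t\mid\mathcal F_{t-\lfloor k/2\rfloor})-\mathbb E(\psi_t\mid\mathcal F_{t-k}).$$
Let $Y_t$ be the left-hand side of (9), and put $\pi(x)=\mathbb EY_t$, so that $\int\pi=2\ell$. Since $\ell\le k^{-\theta}$,
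$$|\Delta_t|\le Ck^{-\theta},\qquad\mathbb E(\Delta_t^2\mid\mathcal F_{t-k})\le Ck^{-\theta}Y_t .$$
Along a residue class modulo $k$, the $\Delta_t$ are martingale differences, and there are at most $2n/k$ of them. By (9) and $\ell\ge n^{-\theta}$,
$$\sum_{0\le j\le2n/k}\mathbb E(Y_{t+jk}\mid\mathcal F_{t-k})\le C\frac nk(\ell+n^{-\theta})\le C\frac{n\ell}k .$$

Let $\sum'$ denote summation over one class, and let $p\ge1$ be an integer. Ordering the indices and conditioning successively yields
$$\mathbb E\Bigl({\sum}'Y_t\Bigr)^p\le C_p(n\ell/k)^p\,\pi(x)/\ell .$$
Rosenthal's martingale inequality (Hall and Heyde, 1980, Theorem 2.12) now gives
$$\mathbb E\Bigl({\sum}'\Delta_t\Bigr)^{2p}\le C\Bigl(\frac{n\ell}{k^{1+\theta}}\Bigr)^p\frac{\pi(x)}\ell+C\frac nk\,k^{-\theta(2p-1)}\pi(x).$$
The first term dominates, because $k^{1-\theta}\le n\ell$. Adding the $k$ classes and integrating in $x$, we get
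$$\int\mathbb ES_k(x)^{2p}\,dx\le C(nk^{1-\theta}\ell)^p .$$
The same bound holds for $\ell S_k'$, which has the same form with $\psi'$ in place of $\psi$. Since $\|S_k\|^{2p}\le C\ell^{-1}\int(S_k^{2p}+(\ell S_k')^{2p})$, summation over $k$ gives
$$\mathbb E\Bigl\|\sum_t\bigl(\psi_t-\mathbb E(\psi_t\mid\mathcal F_{t-m})\bigr)\Bigr\|\le C\sqrt n\,\ell^\gamma,\qquad\gamma=1-\frac1{2\theta}-\frac1{2p}.$$
We choose $p$ so large that $\gamma>0$.

*The smooth part.* Let a star refer to the process with coefficients $b_k\mathbf 1\{k\ge m\}$. What remains of $D_n*(\kappa_{\ell/2}-\kappa_\ell)(x)$ is
$$\int e^{-iux}\,\ell\hat\psi(-\ell u)\,\Phi_m(u)\Bigl(Z_n^*(u)-iu\Phi^*(u)\sum_t(\tilde X_t-\tilde X_t^*)\Bigr)du .$$
The sequence $\tilde X-\tilde X^*$ is $m$-dependent with bounded variance. Its sum has $L^2$ norm $O(\sqrt{nm})$, and its $n\times n$ covariance matrix $\Gamma'$ has Hilbert–Schmidt norm $O(\sqrt{nm})$. The covariance matrices $\Gamma^*$ and $\Gamma$ of $\tilde X^*$ and $\tilde X$ satisfy $0\le\Gamma^*\le2\Gamma+2\Gamma'$, so $d_n^*\le Cd_n\sqrt m$. By Proposition 2.2(1), the expression in parentheses has $L^2$ norm $\lesssim d_n\sqrt m$.

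Finally, for small $\ell$,
$$\int\ell\,|\hat\psi(-\ell u)|\,|\Phi_m(u)|(1+|u|)^C\,du\le C'\ell .$$
On $|u|\le m^{\theta_0}$ this follows from [S]. Elsewhere it follows from the rapid decrease of $\hat\psi$, since $m^{\theta_0}\ge c\ell^{-\theta_0/\theta}$ and $\theta_0>\theta$. The expected norm of the smooth part is thus at most $Cd_n\ell\sqrt m\le Cd_n\ell^\gamma$. $\square$

## 4. Characterisation of the Donsker property

We shall use the following bound. If the $Y_j$ are centred, $M$-dependent and bounded by $a$, then the cumulants of their sum satisfy
$$\Bigl|\operatorname{cum}_p\Bigl(\sum Y_j\Bigr)\Bigr|\le C_{p,M}\,a^{p-2}\sum\mathbb EY_j^2,\qquad p\ge2.\tag{10}$$
Indeed, a joint cumulant of $Y_{j_1},\dots,Y_{j_p}$ vanishes unless the indices lie within distance $pM$ of each other, and it is bounded by $C_p\sum_i\mathbb E|Y_{j_i}|^p$.

Put $S_n(G)=\sum_t(G(X_t)-\mathbb EG(X_0))$. Let $g$ be the density of the sum of $X_0$ and an independent standard normal variable. Then
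$$g_\infty(y):=\mathbb Eg(X_0+y)=\frac1{2\pi}\int|\Phi(u)|^2e^{-u^2/2}\cos(uy)\,du,$$
and therefore
$$\mathbb Eg'(X_0)=0,\qquad c_0:=\mathbb Eg''(X_0)<0,\qquad g_\infty(0)-g_\infty(y)\asymp\tau(y)^2.\tag{11}$$
The next result shows that the two functions $g$ and $g'$ detect all three obstructions. It does not use [S].

**Proposition 4.1.** *If $S_n(g)$ and $S_n(g')$ are $O_P(\sqrt n)$, then [A], [B] and [C] hold.*

**Proof.** Boundedness in probability does not control variances, which rare innovations may inflate. We therefore work given $\mathcal G$, with $K$ finite, and look for bounds that do not depend on $K$.

Put $r(h)=\sum_kb_kb_{k+h}$ and $B(\lambda)=\sum_kb_ke^{ik\lambda}$. For $G\in\{g,g'\}$, write $\Pi_1S_n(G)=\sum_jU_j$, where $U_j$ is the component involving $\xi_j$. Given $\mathcal G$, the $U_j$ are independent and centred. As $b\in\ell^2$,
$$\sup_j|U_j|\le2K\|G'\|\sup_j\sum_t|b_{t-j}|=o(\sqrt n).\tag{12}$$

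*Step 1: $r\in\ell^2$.* Take $K=K_0$. For this step we may rescale $X_t$ and the argument of $g$ so that $K\sup|b_k|\le1$. Then $\tau_k=b_k[\xi]$, and $\rho_K$ is a positive multiple of $r$.

Suppose that $r\notin\ell^2$, so that $V_n^K/n\to\infty$. By Proposition 2.1(2),
$$P_n:=\Pi_0S_n(g)+\Pi_1S_n(g)+c_0Q_n^K=o_P\bigl((V_n^K)^{1/2}\bigr).$$
Given $\mathcal G$, $Q_n^K$ is an off-diagonal quadratic form in bounded, centred i.i.d. variables. Hence $\mathbb E_{\mathcal G}(Q_n^K)^4\le C(\mathbb E_{\mathcal G}(Q_n^K)^2)^2$ by hypercontractivity. With $v_n=\mathbb E_{\mathcal G}P_n^2$, this and (12) give $\mathbb E_{\mathcal G}P_n^4\le Cv_n(v_n+n)$. By the Paley–Zygmund inequality,
$$P(P_n^2\ge v_n/2\mid\mathcal G)\ge c>0\quad\text{on }\{v_n\ge n\}.$$
Thus $v_n=o_P(V_n^K)$. By orthogonality, $\mathbb E_{\mathcal G}(Q_n^K)^2=o_P(V_n^K)$ as well.

This conditional moment has the form $\sum_{i<j}w_{ij}\mathbf 1\{|\xi_i|\le K,\,|\xi_j|\le K\}$ with deterministic $w_{ij}\ge0$. It is therefore at most four times its mean. Bounded convergence gives $\mathbb E(Q_n^K)^2=o(V_n^K)$, which contradicts Proposition 2.1(1).

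So $B\in L^4$. For any finite $K$, we have $\tau_k=b_k[\xi]$ for all but finitely many $k$. By (2), $\rho_K\in\ell^2$ for every finite $K$.

*Step 2: bounds uniform in $K$.* We claim that there is $C_*$, independent of $K$, such that for $G\in\{g,g'\}$ and $n\ge n_0(K)$,
$$P\Bigl(\sum_j\mathbb E_{\mathcal G}U_j^2\le C_*n\Bigr)\ge\frac12,\qquad\|\Pi_{\ge2}S_n(G)\|_2^2\le C_*n.\tag{13}$$

Let $J_t^M$ be the approximants that Proposition 2.1(3) and Remark 1 provide for $G$. Choose $M=M(K)$ so that
$$Y_n=n^{-1/2}\Bigl(\Pi_0S_n(G)+\sum_jU_j+\sum_tJ_t^M\Bigr)$$
is within $L^2$ distance $1$ of $n^{-1/2}S_n(G)$ for all $n$. Then $(Y_n)$ is tight, uniformly in $K$.

Put $v_n=\mathbb E_{\mathcal G}Y_n^2$. Applying (10) given $\mathcal G$, and using (12), we get
$$\mathbb E_{\mathcal G}Y_n^4\le32v_n^2+o(1)(v_n+1),$$
where $o(1)$ is deterministic. For large $n$, the Paley–Zygmund inequality yields
$$P(v_n>a)\le132\,P(Y_n^2>a/2),\qquad a\ge1.$$
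Hence $P(v_n\le a)\ge1/2$ for some $a$ that does not depend on $K$. By orthogonality,
$$v_n\ge\frac1n\sum_j\mathbb E_{\mathcal G}U_j^2+\frac1n\mathbb E_{\mathcal G}\Bigl(\sum_tJ_t^M\Bigr)^2 .$$
By the ergodic theorem, the last term converges almost surely to the constant $\sum_{|h|<M}\mathbb EJ_0^MJ_h^M$, which is therefore at most $a$. This constant is also the limit of $n^{-1}\|\sum_tJ_t^M\|_2^2$. Both parts of (13) follow.

*Step 3: testing the first order term.* Let $\chi$ be a bounded function with $\chi=[\chi]$. For $w\in\ell^2(\mathbb Z)$, put
$$\Lambda_n=\mathbb E_{\mathcal G}\Bigl(S_n(G)\sum_jw_j\chi(\xi_j)\Bigr).$$
By (13) and the Cauchy–Schwarz inequality, for large $n$,
$$P\bigl(\Lambda_n^2\le2C_*n\,\|w\|_{\ell^2}^2\,\mathbb E\chi^2\bigr)\ge1/2.\tag{14}$$
Since $\chi$ vanishes outside $[-K,K]$, Taylor's formula gives
$$\mathbb E_{\mathcal G}\bigl(\chi(\xi_j)G(X_t)\bigr)=b_{t-j}\,\iota_j\,\bar G_t+\epsilon_{tj},\qquad|\epsilon_{tj}|\le Cb_{t-j}^2,$$
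where $\iota_j=\mathbb E_{\mathcal G}(\xi_j\chi(\xi_j))$ and $\bar G_t=\mathbb E_{\mathcal G}G'(X_t)$. The $\iota_j$ are bounded and i.i.d., with mean $\bar\iota$ say. The sequence $\bar G_t$ is a bounded stationary function of the innovations, so its covariances tend to zero. We have
$$\Lambda_n=\bar\iota\sum_t(b*w)_t\,\bar G_t+\sum_t\sum_jw_j\bigl(b_{t-j}(\iota_j-\bar\iota)\bar G_t+\epsilon_{tj}\bigr),\tag{15}$$
and the double sum has $L^1$ norm at most $Cn\sup|w_j|$.

First take $G=g'$ and $\chi=[\xi]$, so that $\mathbb E\bar G_t=c_0\neq0$ and $\bar\iota>0$. Put
$$w_j=\frac1{2\pi}\int_{-1/n}^{1/n}B(\lambda)e^{ij\lambda}\,d\lambda,\qquad\nu_n=\frac1{2\pi}\int_{-1/n}^{1/n}|B(\lambda)|^2\,d\lambda .$$
Then $\|w\|_{\ell^2}^2=\nu_n$, $\sup|w_j|\le\sqrt{\nu_n/n}$, and $\nu_n/2\le(b*w)_t\le\nu_n$ for $1\le t\le n$. Thus (15) gives
$$|\Lambda_n|\ge(c-o_P(1))\,n\nu_n-O_P(\sqrt{n\nu_n})$$
for some $c>0$. Comparison with (14) shows that $n\nu_n=O(1)$. A dyadic decomposition of $[-\pi,\pi]$ then yields
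$$\sum_t\Bigl(\sum_{j=1}^nb_{t-j}\Bigr)^2\le C\int_{-\pi}^{\pi}|B(\lambda)|^2\min(n^2,\lambda^{-2})\,d\lambda=O(n).\tag{16}$$

*Step 4: condition [A].* Now take $G=g$ and $w=\mathbf 1_{[1,n]}$. By (11), $\mathbb E\bar G_t=0$. By (16), the second moment of the first sum in (15) is at most
$$O(n)\sum_{|h|<n}|\mathbb E\bar G_0\bar G_h|=o(n^2).$$
In the double sum, the index $j$ can be extended to all of $\mathbb Z$ at a cost $o(n)$ in $L^1$. The ergodic theorem then gives
$$\frac{\Lambda_n}n\overset P\longrightarrow\sum_k\mathbb E\bigl(\chi(\xi_0)g(X_k)\bigr)=-\mathbb E\bigl(\chi(\xi)\Psi(\xi)\bigr),$$
where
$$\Psi(z)=\sum_k\bigl(g_k(0)-g_k(b_kz)\bigr),\qquad g_k(y)=\mathbb Eg(X_k-b_k\xi_0+y).$$
The function $g_k-g_\infty$ and its derivative are bounded by $C\sigma_k$. Hence, by (11), the series $\Psi$ converges absolutely and boundedly on compact sets, and
$$\Psi(z)\ge cN(z)-C\sum_k\sigma_k|\tau(b_kz)|\ge cN(z)-C'N(z)^{1/2}.$$

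Choose $\chi=[\Psi]$. Then $\mathbb E\chi\Psi=\mathbb E\chi^2$, and (14) gives $\mathbb E\chi^2\le2C_*$. So $\operatorname{Var}(\Psi(\xi)\mid|\xi|\le K)\le4C_*$ for every $K$. Letting $K\to\infty$ shows that $\Psi(\xi)\in L^2$, and [A] follows.

*Step 5: conditions [B] and [C].* By [A], $\gamma_K$ is bounded in $K$. Parts 1 and 2 of Proposition 2.1, together with (13), give for large $n$
$$\tfrac12c_0^2V_n^K\le C\epsilon V_n^K+C_\epsilon n,$$
with constants independent of $K$. Choosing $\epsilon$ small and letting $n\to\infty$, we see that $\sum_h\rho_K(h)^2$ is bounded in $K$. Since $\rho_K(h)\to\rho(h)$ as $K\to\infty$, Fatou's lemma gives [B].

Finally, Proposition 2.2(1) gives $S_n(g')=c_0\sqrt n\,T_n+O_P(\sqrt n)$, which proves [C]. $\square$

**Proof of Theorem 1.1.** The functions $g$ and $g'$ have bounded variation, and $|S_n(G)|\le\sqrt n\operatorname{TV}(G)\|\mathbb G_n\|$. Assertion 1 therefore follows from Proposition 4.1. Assertion 2 follows from Theorem 3.1(1).

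For assertion 3 we may assume [A], [B] and [C]. Take a subsequence along which $(\mathbb G_n+fT_n,T_n)\Rightarrow(W,T)$. We must show that $W-fT$ is Gaussian if and only if $T$ is. Write $T_n=\sum_jT_{nj}$, where $T_{nj}$ is the centred part involving $\xi_j$. These variables are independent, and
$$\sup_j\mathbb ET_{nj}^2\le\frac1n\sup_j\Bigl(\sum_t\sigma_{t-j}\Bigr)^2\to0.$$
Hence $T$ is infinitely divisible.

If $W-fT$ is Gaussian, evaluation at a point where $f>0$ shows that $T$ has sub-Gaussian tails. An infinitely divisible law with such tails is Gaussian (Sato, 1999, Theorem 26.1).

Conversely, let $T$ be Gaussian. By the normal convergence criterion (Petrov, 1975, Chapter IV),
$$T_n=\mathbb ET+\sum_jT'_{nj}+o_P(1),$$
where the $T'_{nj}$ are centred functions of $\xi_j$, uniformly bounded by a quantity tending to zero, with bounded total variance. By (10), every linear combination of $\sum_jT'_{nj}$ and finitely many values of $W_n^\epsilon$ has bounded variance, and its higher cumulants tend to zero. Its limit points are thus Gaussian. Letting $\epsilon\to0$ in (6) shows that $(W,T)$ is jointly Gaussian. $\square$

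A smooth marginal density cannot take the place of [S].

**Proposition 4.2.** *For every $\theta_0\in(0,1/2)$ there is a process (1) that satisfies [A], [B], [C] and the bound in [S] with exponent $\theta_0$, but for which $\|\mathbb G_n\|\to\infty$ in probability along a subsequence.*

**Proof.** Let $\xi=\pm1$ with equal probabilities. Choose $a\in(2,3)$ with $2(a-1)\theta_0<1$, and put $\epsilon_l=2^{-\lceil a^l\rceil}$. Cut the nonnegative integers into consecutive blocks $I_1,I_2,\dots$ of lengths $m_l=2\lceil a^l\rceil^2(\epsilon_{l-1}/\epsilon_l)^2$. Set $b_k=(-1)^k\epsilon_l$ on $I_l$.

Then $b\in\ell^2$, $\tilde X=X$, and [A] holds. Condition [B] holds because $\|B\|_{L^4}\le C\sum\epsilon_lm_l^{3/4}$, which is finite for $a<3$. The partial sums of $(b_k)$ are square summable, so $T_n\to0$ in $L^2$.

If $m\in I_{l+1}$ and $l$ is large, then $m^{\theta_0}\le1/\epsilon_l$. For $1/\epsilon_{i-1}\le|u|\le1/\epsilon_i$ with $i\le l$,
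$$|\Phi_m(u)|\le\exp(-m_iu^2\epsilon_i^2/2)\le\exp\bigl(-(\log_2|u|)^2\bigr).$$
This gives the bound in [S].

Let $X'_t$ be the contribution to $X_t$ of the blocks beyond $I_l$, so that $X_t-X'_t\in\epsilon_l\mathbb Z$. The contribution of $I_i$ to $(-1)^tX'_t-X'_0$ is $\epsilon_i$ times a difference of two simple random walks at time $t$. Hence
$$\mathbb E\max_{t\le n}|(-1)^tX'_t-X'_0|\le C\epsilon_{l+1}\sqrt n .$$
For $n=(l/\epsilon_l)^2$ this is $o(\epsilon_l)$, since $a>2$. With probability tending to one, the whole sample thus lies within $o(\epsilon_l)$ of the set $\epsilon_l\mathbb Z\pm X'_0$. Every interval of length $2\epsilon_l$ then contains an interval of length $\epsilon_l/3$ with no observation. Taking it near the maximum of $f$ gives $\|\mathbb G_n\|\ge c\sqrt n\,\epsilon_l=cl$. $\square$

## 5. Spectral criterion and cyclical long memory

We keep the notation $r$ and $B$ of Section 4. Following Ho and Hsing (1996), put
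$$Y_{n,1}=\sum_tX_t,\qquad Y_{n,2}=\sum_t\sum_{k<l}b_kb_l\,\xi_{t-k}\xi_{t-l}.$$

**Proposition 5.1.** *Assume [S], $\mathbb E\xi=0$, $\mathbb E\xi^2<\infty$ and*
$$\mathbb E\Bigl(\sum_k\min(b_k^2\xi^2,|b_k\xi|)\Bigr)^2<\infty,\tag{17}$$
*which holds in particular when $\mathbb E\xi^4<\infty$.*

1. *The Donsker property is equivalent to $\|\mathbb G_n\|=O_P(1)$, and also to*
$$\sum_hr(h)^2<\infty\quad\text{and}\quad\operatorname{Var}(Y_{n,1})=O(n).$$
2. *If $\sum r(h)^2<\infty$ and $B$ is continuous at $0$, then $\mathbb G_n$ converges to a centred Gaussian process.*
3. *If $\sum r(h)^2=\infty$, then $\|n(F_n-F)+fY_{n,1}-f'Y_{n,2}\|=o_P(\|Y_{n,2}\|_2)$.*

**Proof.** Take $K=\infty$ and put $\epsilon_k=b_k\xi-\tau_k$. Condition (17) implies [A] and $\sum|\epsilon_k|\in L^2(P)$. Hence $X-\tilde X$ has absolutely summable covariances, and $\xi B(\lambda)-\Theta(\lambda)=\sum\epsilon_ke^{ik\lambda}$ is continuous in $L^2(P)$. By (2), [B] is equivalent to $r\in\ell^2$. With $\epsilon=\sum_k\epsilon_k$, Fejér's theorem gives
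$$T_n=n^{-1/2}Y_{n,1}-n^{-1/2}\sum_t\epsilon(\xi_t)+o_P(1).\tag{18}$$

As in (12), the coefficients of the $\xi_j$ in $Y_{n,1}$ are uniformly $o(\sqrt n)$. If $\operatorname{Var}(Y_{n,1})=O(n)$, Lindeberg's theorem shows that $T_n$ is tight with Gaussian limit points. If $\operatorname{Var}(Y_{n,1})/n\to\infty$ along a subsequence, the same theorem applied to $Y_{n,1}/\|Y_{n,1}\|_2$ shows that [C] fails. Assertion 1 now follows from Theorem 1.1.

If $B$ is continuous at $0$, Fejér's theorem allows $Y_{n,1}$ to be replaced by $B(0)\sum_t\xi_t$ in (18). Then $W_n^\epsilon-fT_n$ is, up to $o_P(1)$, a normalised sum of centred, square integrable, stationary $M$-dependent variables in $H^1(\mathbb R)$. The argument following (6) proves 2.

For 3, note that
$$2(Y_{n,2}-Q_n)=\sum_t\sum_{k\ne l}\epsilon_k(\xi_{t-k})\bigl(b_l\xi_{t-l}+\tau_l(\xi_{t-l})\bigr).$$
The variance of this sum is at most
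$$2\sum_{s,t}\operatorname{Cov}(X_s-\tilde X_s,X_t-\tilde X_t)\operatorname{Cov}(X_s+\tilde X_s,X_t+\tilde X_t)=O(n).$$
Since $n=o(d_n^2)$, the result follows from (18) and Theorem 3.1(2). $\square$

**Remark 2.** Under [S] and four moments, boundedness of the whole empirical process thus forces Gaussian limits. This is false for a single functional, even of a Gaussian sequence (Giraitis and Surgailis, 1985).

We turn to cyclical coefficients,
$$b_k=k^{-(1+\alpha)/2}\bigl(p(k)+o(1)\bigr),\qquad p(k)=\sum_{j\in J}a_j\cos(k\lambda_j+\varphi_j),\tag{19}$$
where $0<\alpha<1$, $J$ is finite, and $p$ does not vanish identically on the integers.

**Theorem 5.1.** *Let the coefficients satisfy (19), and let $\xi$ have any nondegenerate law for which (1) converges. Then [S] holds. The Donsker property is equivalent to $\|\mathbb G_n\|=O_P(1)$, and also to*
$$\alpha>\frac12,\qquad\mathbb E|\xi|^{4/(1+\alpha)}<\infty,\qquad\operatorname{Var}(Y_{n,1})=O(n).$$
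*If $B$ is continuous at $0$, then $\mathbb G_n$ converges to a centred Gaussian process if and only if the first two of these conditions hold.*

**Proof.** Put $\beta=(1+\alpha)/2$. The sequence $p$ is bounded and has a positive mean square. So, for large $m$, at least $cm$ indices $k\in[m/2,m)$ satisfy
$$cm^{-\beta}\le|b_k|\le Cm^{-\beta}.\tag{20}$$

As $\xi$ is nondegenerate, $|\phi(v)|\le e^{-c'v^2}$ on some interval $|v|\le v_0$. Let $1/2<\theta_0<\beta$, and let $|u|\le m^{\theta_0}$ be large. Then $m'=\lceil(C|u|/v_0)^{1/\beta}\rceil\le m$. Applying (20) with $m'$ gives $|\Phi_m(u)|\le\exp(-c''|u|^{1/\beta})$, which proves [S].

By (19), (20) and $1/2<\beta<1$, both $N(z)$ and $\sum_k\min(b_k^2z^2,|b_kz|)$ are of exact order $|z|^{1/\beta}$ as $|z|\to\infty$. Hence [A] and (17) are each equivalent to $\mathbb E|\xi|^{2/\beta}<\infty$. By Theorem 1.1(1), this moment condition is necessary. When it holds, $\xi$ has finite variance, and centring $\xi$ only translates $X_t$. Proposition 5.1 then applies, and it remains to show that $B\in L^4$ if and only if $\beta>3/4$.

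If $\beta>3/4$, then $b\in\ell^{4/3}$, and $B\in L^4$ by the Hausdorff–Young inequality. Conversely, let $\lambda_*$ be a frequency present in $p$. Then
$$\Bigl|\sum_{m\le k<2m}b_ke^{-ik\lambda_*}\Bigr|\asymp m^{1-\beta}.$$
The trigonometric polynomials $m^{-1/4}\sum_{m\le k<2m}e^{-ik(\lambda+\lambda_*)}$ are bounded in $L^{4/3}$ and tend weakly to zero. Thus $B\in L^4$ forces $m^{1-\beta}=o(m^{1/4})$, that is, $\beta>3/4$. $\square$

**Remark 3.** The last statement of Theorem 5.1 covers the Gegenbauer filters
$$\sum_kb_kz^k=R(z)\prod_{j=1}^m(1-2z\cos\lambda_j+z^2)^{(\alpha_j-1)/2}.$$
Here the $\lambda_j\in(0,\pi)$ are distinct, $0<\alpha_j<1$, and $R$ is analytic near the closed unit disc with no zero on the circle. Darboux's method gives (19) with $\alpha=\min\alpha_j$.

For $\alpha\le1/2$ and centred innovations with $\mathbb E|\xi|^{4/(1+\alpha)}<\infty$, Proposition 5.1(3) reduces $n(F_n-F)$ uniformly to $f'Y_{n,2}$. This is the reduction behind the Rosenblatt limit of Ould Haye and Philippe (2003), obtained here with fewer than four moments and with no smoothness of the innovation law.

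**Remark 4.** The threshold $\alpha=1/2$ is due to the poles and not to the size of the coefficients. Take $b_k=\pm k^{-(1+\alpha)/2}$, $k\ge1$, with the Rudin–Shapiro signs. Summation by parts shows that $B$ is continuous, and (20) holds. By Proposition 5.1(2), Donsker's theorem then holds for every $\alpha\in(0,1)$, for centred innovations with $\mathbb E|\xi|^{4/(1+\alpha)}<\infty$.
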